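\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GC}{\textit{$\Gamma$Count}}
\newcommand{\Gd}{\Gamma dist}
\newcommand{\List}{\mathit{List}}
\newcommand{\vote}{\mathit{vote}}

\begin{document}
\title{$\Gamma$Count: Computing the $\Gamma$-Distance at the Cost of Near Neighbor Search, with Tight Bounds for Voting Indexes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Computing the $\Gamma$-Distance at the Cost of Near Neighbor Search}
\institute{}
\maketitle

\begin{abstract}
Multimedia objects are commonly stored as sets of high-dimensional feature vectors. The $\Gamma$-distance between two objects is a quantile of their pairwise distances, so evaluating it is the distance selection problem. Hashing and sampling count near pairs only up to a relative error, and an error of one pair can change a quantile arbitrarily. We give a reduction from counting to static $c$-approximate near neighbor search that has no error in the count. It works in every metric space for every $c\ge3$, keeps the factor $c$, and has polylogarithmic overhead. The threshold $3$ is optimal. In particular, for $c>3$ the $k$-th smallest distance among $n$ points of $\mathbb R^d$ can be $c$-approximated in time $O(dn^{1+\rho})$, for any $\rho>1/(2c^2-1)$. We also prove that indexes that only add up bucket counters cannot achieve this for large $c$, even with subtraction. Their optimal exponent in Euclidean space is $\Theta(1/(c\sqrt{\log c}))$.
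\end{abstract}

\section{Introduction}
An image or a recording is usually described by many feature vectors, and a retrieval system has to rank whole objects. Locality Sensitive Hashing (LSH) and its data-dependent successors give strong guarantees for single vectors. To obtain a guarantee for objects, Jafari, Nagarkar and Monta\~no~\cite{mmlsh} introduced the \emph{$\Gamma$-distance}: the least radius within which a $\Gamma$ fraction of all pairs of features of two objects lie. They asked for the objects nearest to a query under this distance, up to a factor in the distance, and proposed the index mmLSH.

\smallskip\noindent\textbf{Motivation: Finding Near Pairs versus Counting Them.}
For a database with $n$ features and a query with $m$ features, comparing all pairs takes $nm$ distance evaluations. mmLSH maintains collision counts for individual pairs, so its worst case is also at least $nm$. Near neighbor search can \emph{find} a near query feature for each database feature in time about $nm^{\rho}$, where $\rho$ is small. The $\Gamma$-distance requires us to \emph{count} the near pairs, and there may be too many to list. Sampling does not settle the matter either: if $k-1$ distances are tiny and the others are huge, an estimate of the $k$-th distance must tell $k-1$ from $k$. We ask whether such counting costs more than searching.

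\smallskip\noindent\textbf{Contributions of this Paper:}
\begin{itemize}[leftmargin=*]
\item We present \GC{}. For $c\ge3$, it computes for every database feature a number between its numbers of query features within distance $R$ and within distance $cR$. It makes $\tilde O(n+m)$ queries to arbitrary static $c$-approximate near neighbor structures of total size $\tilde O(m)$ (Theorem~\ref{thm:main}). This gives all $\Gamma$-distances from the query, for all $\Gamma$ at once and with no slack in $\Gamma$. In Euclidean space it gives distance selection with the search exponent $1/(2c^2-1)$; for example, time $O(dn^{1.06})$ for any factor above~$3$.
\item No such reduction exists for any $c<3$ (Theorem~\ref{thm:three}).
\item The usual way to avoid looking at pairs is to add up bucket counters, as in a bag of visual words. We determine the optimal exponent of all such \emph{voting indexes} on Euclidean data: it is $\Theta(1/(c\sqrt{\log c}))$ (Theorem~\ref{thm:vote}). The lower bound is unconditional and allows data-dependent buckets and negative weights. Thus \GC{} is polynomially faster than every voting index, in the worst case, when $c$ is large.
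\end{itemize}

\section{Related Work}
mmLSH~\cite{mmlsh} builds on the collision counting of C2LSH~\cite{c2lsh}. Its analysis accepts candidates at level $(1-\varepsilon)\Gamma$ but bounds false positives at a level above $\Gamma$. It also treats collision events that share hash functions as independent. We take only the problem and its definitions from that paper.

\smallskip\noindent\textbf{Distance Selection and Range Counting:}
Exact selection takes time $O(n^{4/3})$ in the plane~\cite{chanzheng}. In fixed dimension there is a linear-time $(1+\varepsilon)$-approximation, with a constant exponential in the dimension~\cite{netprune}. Eppstein, Har-Peled and Sidiropoulos~\cite{ehs} study selection in graph metrics and explain why sampling alone fails. The closest earlier reduction is Indyk's~\cite{indyk} (see also~\cite{aap}). It counts with near neighbor queries, but has relative error $\alpha$ at a cost polynomial in $1/\alpha$. Our guarantee relaxes only the radius, as in the model of Arya and Mount~\cite{aryamount}. Kalavas and Psarros~\cite{kp} study that model in high dimension with factor $1+\varepsilon$. Their structure has polynomial preprocessing time and sublinear query time when few points lie between the two radii, and they note the difficulty of counting with LSH without reporting. The polynomial method~\cite{acw} gives mildly subquadratic algorithms for related problems with factor $1+\varepsilon$, a range that we do not treat.

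\smallskip\noindent\textbf{Counting with Buckets:}
J\'egou et al.~\cite{jegou} interpret bag-of-features search as voting. Sparse covers~\cite{ap} and consistent hashing~\cite{czumaj} count each near pair exactly once, with overhead $n^{O(1/c)}$; see~\cite{kpp} for fast constructions of covers. Filtser~\cite{filtser} proves lower bounds for sparse partitions of all of $\mathbb R^d$. We know of no earlier selection algorithm in high dimension with exponent $O(1/c^2)$, and of no earlier lower bound separating signed counters from search in this setting. The tools that we borrow are credited where they are used.

\section{Key Concepts and Problem Specification}\label{sec:prelim}
Features lie in a metric space with distance $\|q,x\|$. A point may occur several times, and its occurrences count as different features. The database consists of objects $X_1,\dots,X_S$, which are sets of features of total size $n$. The query object $Q$ has $m$ features. For $0<\Gamma\le1$, following~\cite{mmlsh}, let
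\begin{gather*}
sim(Q,X,R)=\frac{|\{(q,x)\in Q\times X:\|q,x\|\le R\}|}{|Q||X|},\\
\Gd(Q,X)=\min\{R\ge0: sim(Q,X,R)\ge\Gamma\}.
\end{gather*}
Thus $\Gd(Q,X)$ is the $\lceil\Gamma|Q||X|\rceil$-th smallest distance between $Q$ and $X$. A list of $k$ objects is a \emph{$\Gamma$-$c$-approximate $k$-NN answer} if, for every $i$, the $\Gamma$-distance of its $i$-th object is at most $c$ times the $i$-th smallest $\Gamma$-distance in the database.

An \emph{$(R,c)$-search structure with costs $(\tau_u,\tau_q)$} is built on any set $W$ of at most $m$ points in time $|W|\tau_u$, and answers a query $y$ in time $\tau_q$. If $W$ has a point within $R$ of $y$, then with probability at least $2/3$ it returns a point of $W$ within $cR$ of $y$. We assume that $\tau_u,\tau_q\ge1$ and that a distance can be evaluated in time $\tau_q$. No updates are required. For Euclidean $\mathbb R^d$ and fixed $c>1$, Andoni and Razenshteyn~\cite{ar} give such a structure with
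\begin{equation}\label{eq:ar}
\tau_u,\tau_q=O\big(d\,m^{1/(2c^2-1)+o(1)}\big).
\end{equation}

The notation $\tilde O$ hides powers of $\log(n+m)$. \emph{With high probability} means with failure probability at most $(n+m)^{-A}$, for any desired constant $A$.

\section{$\Gamma$Count}
Let $Y$ be a set of $n$ features and $Z$ a set of $m$ features. In the application, $Y$ contains all database features and $Z=Q$.

The idea is to let many features share one explicit set of points that all of them may count. Each feature then samples its neighborhood \emph{outside} this set. Either the sample proves that there is room for a valid answer, or it supplies new points for the shared set, or it proves that few near points are missing. The shared sets never need to grow beyond total size $\tilde O(m)$.

\subsection{Key Definitions of $\Gamma$Count}
Fix $R>0$ and $c\ge3$, and write $B(y,r)=\{z\in Z:\|y,z\|\le r\}$. The points of $B(y,R)$ are \emph{near} $y$.

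\begin{definition}[Valid Count]
An integer $\nu$ is a valid count for $y$ if $|B(y,R)|\le\nu\le|B(y,cR)|$.
\end{definition}

\begin{definition}[List]
For $W\subseteq Z$, a list for $y$ in $W$ is a sequence of distinct points of $W\cap B(y,cR)$ that includes all of $W\cap B(y,R)$.
\end{definition}

The next lemma is the standard reduction from reporting to searching.

\begin{lemma}\label{lem:list}
An ordered set $W\subseteq Z$ can be preprocessed in time $\tilde O(|W|\tau_u)$ so that, with high probability, the following holds for every $y\in Y$. A list $\List(y,W)$ can be read in the order of $W$, in time $\tilde O(\tau_q)$ per point and $\tilde O(\tau_q)$ to detect its end.
\end{lemma}
\begin{proof}
Build a balanced binary tree on $W$. At each node store $O(\log(n+m))$ independent search structures for the points below it, with all their coins fixed. Call a node \emph{positive} for $y$ if one of them returns a point within $cR$. With high probability, for all $y\in Y$, every node above a near point is positive.

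Traverse the tree from left to right, entering only positive nodes. At each entered node with no positive child, output the returned point. These nodes represent disjoint intervals of $W$ in increasing order, and they include the leaf of every near point. Each descent reaches such a node after $O(\log m)$ steps.\qed
\end{proof}

The good event covers all of $Y$, and every structure uses fresh coins. We may therefore choose the sets $W$ and the queries adaptively.

\subsection{Design of $\Gamma$Count}
Let $\lambda=\lceil A'\ln(n+m)\rceil$, where $A'$ is a large constant. Algorithm~\ref{alg} orders $Z$ at random and assigns $y$ to \emph{group} $i$ if $z_i$ is its first near point. As in Cohen's size estimation~\cite{cohen}, the rank $i$ bounds the number of near points. Group $i$ owns a shared set $U_i$. The algorithm then runs in rounds. Each round takes a frozen copy $F_i$ of $U_i$ and searches only outside that copy. To \emph{finish} $y$ means to output its count and never process it again.

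\begin{algorithm}[t]
\caption{\GC{}}\label{alg}
\begin{algorithmic}[1]
\State order $Z$ uniformly at random as $z_1,\dots,z_m$; set $U_i=\emptyset$ for all $i$
\For{$y\in Y$}
 \State read $\List(y,Z)$ until a near point appears, $2\lambda$ points are read, or it ends
 \If{a near point $z_i$ appeared} $g(y)=i$
 \ElsIf{$2\lambda$ points were read, the last being $z_i$} finish $y$ with $\lfloor\lambda m/i\rfloor$
 \Else{} finish $y$ with $0$
 \EndIf
\EndFor
\For{$M=2^{\lceil\log_2m\rceil},\dots,4,2,1$}
 \State set $F_i=U_i$ for all $i$
 \State put each point of $Z$ into one of the parts $Z_1,\dots,Z_M$, independently and uniformly
 \For{each unfinished $y$, with $i=g(y)$}
  \Repeat
   \If{$|U_i|\ge\lambda m/i$} finish $y$ with $|U_i|$
   \Else
    \State \emph{inspect}: for a fresh uniform $j$, read up to $2\lambda$ points of $\List(y,Z_j\setminus F_i)$
    \If{$2\lambda$ points were read} finish $y$ with $|F_i|+\lambda M$
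    \Else{} add the near points that were read to $U_i$
    \EndIf
   \EndIf
  \Until{$y$ is finished, or $\lambda$ consecutive inspections left $U_i$ unchanged}
 \EndFor
\EndFor
\State finish every remaining $y$ with $|U_{g(y)}|$
\end{algorithmic}
\end{algorithm}

\smallskip\noindent\textbf{Terminating Conditions for $\Gamma$Count:} A feature is finished in one of four ways.
\begin{enumerate}[label=$\mathcal T\arabic*)$,leftmargin=*]
\item No near point appears in the initial reading.
\item The shared set of its group $i$ has at least $\lambda m/i$ points.
\item An inspection reads $2\lambda$ points.
\item The last round has ended.
\end{enumerate}

\subsection{Searching Outside the Shared Sets}\label{sec:exclude}
The sets $Z_j\setminus F_i$ differ between groups, so we cannot afford to preprocess each of them. However, a set $U_i$ grows only while it has fewer than $\lambda m/i$ points, and by fewer than $2\lambda$ points at a time. Hence, at all times,
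\begin{equation}\label{eq:total}
\sum_i|U_i|\le\sum_{i=1}^m(\lambda m/i+2\lambda)=\tilde O(m).
\end{equation}

We use a segment tree on the group indices. Suppose $z$ belongs to $t_z$ of the sets $F_i$. Then $\{i:z\notin F_i\}$ consists of at most $t_z+1$ intervals. Split it into $O((t_z+1)\log(2m))$ disjoint dyadic intervals. Let $W_{I,j}$ be the set of $z\in Z_j$ whose splitting uses the dyadic interval $I$. In each round we apply Lemma~\ref{lem:list} to the nonempty sets $W_{I,j}$, and keep them in a dictionary. By~\eqref{eq:total}, their total size is $\tilde O(m)$.

The set $Z_j\setminus F_i$ is the disjoint union of the $O(\log(2m))$ sets $W_{I,j}$ with $i\in I$. We define $\List(y,Z_j\setminus F_i)$ as the concatenation of their lists. An inspection then takes time $\tilde O(\tau_q)$.

\subsection{Theoretical Analysis}
\subsubsection{Guarantees on the Terminating Conditions}
Our main algorithmic result is the following.

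\begin{theorem}\label{thm:main}
Let $c\ge3$, and suppose that a metric space has an $(R,c)$-search structure with costs $(\tau_u,\tau_q)$. With high probability, \GC{} outputs a valid count for every $y\in Y$ in total time $\tilde O(m\tau_u+(n+m)\tau_q)$.
\end{theorem}

The proof rests on three properties of the random choices.
\begin{enumerate}[label=$\mathcal P\arabic*)$,leftmargin=*]
\item For all $y$ and $i$: if none of $z_1,\dots,z_{i-1}$ is near $y$, then $|B(y,R)|\le\lambda m/i$. If at least $2\lambda$ of $z_1,\dots,z_i$ lie in $B(y,cR)$, then $|B(y,cR)|\ge\lambda m/i$.
\item In every round $M$, for every unfinished $y$ and $r\in\{R,cR\}$: if $B(y,r)\setminus F_{g(y)}$ has at most $\lambda M$ points, then each part contains fewer than $2\lambda$ of them.
\item Whenever $y$ leaves its loop in round $M$ unfinished, at most $M/4$ parts meet $B(y,R)\setminus U_{g(y)}$.
\end{enumerate}

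\begin{lemma}\label{lem:props}
With high probability, all lists are correct and $\mathcal P1$--$\mathcal P3$ hold.
\end{lemma}
\begin{proof}
The lists are correct by Lemma~\ref{lem:list}. The first claim of $\mathcal P1$ is trivial for $i=1$. If $i\ge2$ and $|B(y,R)|>\lambda m/i$, the first $i-1$ points miss $B(y,R)$ with probability at most $e^{-\lambda(i-1)/i}\le e^{-\lambda/2}$.

A binomial or hypergeometric variable with mean at most $\lambda$ reaches $2\lambda$ with probability at most $e^{-\lambda/3}$. This gives the second claim of $\mathcal P1$. It also gives $\mathcal P2$, because $F_i$ is fixed before the parts are drawn.

For $\mathcal P3$, call a part \emph{open} if it meets the current set $B(y,R)\setminus U_i$, where $i=g(y)$. Since $F_i\subseteq U_i$, inspecting an open part either finishes $y$ or enlarges $U_i$. Consider a moment at which the loop of $y$ begins or has just enlarged $U_i$; there are at most $m+1$ of these. If more than $M/4$ parts are open then, the next $\lambda$ inspections all avoid them with conditional probability at most $(3/4)^\lambda$.

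There are polynomially many bad events, so a union bound applies.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Assume the conclusion of Lemma~\ref{lem:props}. Suppose first that $y$ finishes by $\mathcal T1$. If its list ended, it has no near point and $0$ is valid. Otherwise the list skipped no near point before $z_i$, so both claims of $\mathcal P1$ apply and $\lfloor\lambda m/i\rfloor$ is valid.

Now let $g(y)=i$. Then $z_i$ is the first near point of $y$, and $|B(y,R)|\le\lambda m/i$ by $\mathcal P1$. Every $z\in U_i$ is near some member $y'$ of group $i$, and so
\begin{equation}\label{eq:three}
\|y,z\|\le\|y,z_i\|+\|z_i,y'\|+\|y',z\|\le3R\le cR.
\end{equation}
Thus $U_i\subseteq B(y,cR)$, and the output under $\mathcal T2$ is valid.

We claim that if $y$ is unfinished at the start of round $M$, then
\begin{equation}\label{eq:inv}
|B(y,R)\setminus F_i|\le\lambda M.
\end{equation}
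This holds in the first round, where $M\ge m$. Suppose it holds in round $M$ and $y$ leaves its loop unfinished. By $\mathcal P3$ and $\mathcal P2$, the set $B(y,R)\setminus U_i$ meets at most $M/4$ parts, each in fewer than $2\lambda$ points. It therefore has at most $\lambda M/2$ points. Since $U_i$ only grows, \eqref{eq:inv} holds in the next round.

Under $\mathcal T3$, \eqref{eq:inv} gives $|B(y,R)|\le|F_i|+\lambda M$. Some part contains $2\lambda$ points of $B(y,cR)\setminus F_i$, so this set has more than $\lambda M$ points by $\mathcal P2$. Together with~\eqref{eq:three}, this gives $|F_i|+\lambda M\le|B(y,cR)|$.

Under $\mathcal T4$, property $\mathcal P3$ with $M=1$ shows that no part is open. Hence $B(y,R)\subseteq U_i\subseteq B(y,cR)$, and the output is valid.

The initial reading takes time $\tilde O(m\tau_u+n\tau_q)$. In each round, preprocessing takes time $\tilde O(m\tau_u)$ by Section~\ref{sec:exclude}. Within any $\lambda$ consecutive inspections, either a loop ends or a shared set grows. By~\eqref{eq:total}, a round has $\tilde O(n+m)$ inspections. There are $O(\log(2m))$ rounds.\qed
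\end{proof}

\subsubsection{Guarantees on the Returned Objects}

\begin{corollary}\label{cor:gamma}
Let $c\ge3$ and $0<\varepsilon\le1$. Suppose that $(R,c)$-search structures with costs $(\tau_u,\tau_q)$ exist for every $R$, and that all nonzero distances lie in $[1,\Phi]$. In time
\[
\tilde O\big((m\tau_u+(n+m)\tau_q)\,\varepsilon^{-1}\log(c\Phi)\big)
\]
we can compute a table that, with high probability, gives $\Gd(Q,X_j)$ within a factor $(1+\varepsilon)c$ for every $j$ and every $\Gamma$. Sorting these estimates gives a $\Gamma$-$(1+\varepsilon)c$-approximate $k$-NN answer for every $k$.
\end{corollary}
\begin{proof}
Run \GC{} at the radii $R_i=(1+\varepsilon)^i/(2c)$, for $i=0,1,\dots$, until $R_i\ge\Phi$. Let $s_i(X)$ be the sum of the counts of the features of $X$, divided by $m|X|$. Then
\[
sim(Q,X,R_i)\le s_i(X)\le sim(Q,X,cR_i).
\]
Let $i$ be least with $s_i(X)\ge\Gamma$, so that $\Gd(Q,X)\le cR_i$. If $i=0$, the $\Gamma$-distance is below $1$, and we correctly report $0$. Otherwise $sim(Q,X,R_{i-1})<\Gamma$, so $\Gd(Q,X)>R_{i-1}$, and we report $cR_i$. Every estimate lies between the true value and $(1+\varepsilon)c$ times it. The same is then true of each order statistic, which proves the last claim.\qed
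\end{proof}

\begin{corollary}\label{cor:euclid}
Fix $c>3$ and $\rho>1/(2c^2-1)$. In Euclidean $\mathbb R^d$, the table of Corollary~\ref{cor:gamma} can be computed with factor $c$ in time $\tilde O(d(n+m)m^\rho\log(2\Phi))$. The $k$-th smallest distance among $n$ points can be $c$-approximated with high probability in time $O(dn^{1+\rho})$, for any $k$ and regardless of $\Phi$.
\end{corollary}
\begin{proof}
Use~\eqref{eq:ar} with factor $c/(1+\varepsilon)\ge3$, for a small constant $\varepsilon$. For selection, take $Q=X$ and $\Gamma=(n+2k)/n^2$. To remove $\Phi$, project the points on a standard Gaussian vector. With high probability, every distance changes by a factor of at most $n^{O(1)}$ in either direction. The $k$-th smallest distance on a line can be found in time $\tilde O(n)$~\cite{fj}. This either shows that the answer is $0$ or places it in an interval of ratio $n^{O(1)}$. The proof of Corollary~\ref{cor:gamma} needs such an interval only for the answer itself.\qed
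\end{proof}

\subsubsection{Optimality of the Threshold}
The assumption $c\ge3$ was used only in~\eqref{eq:three}. It cannot be removed.

\begin{theorem}\label{thm:three}
Consider a randomized algorithm that accesses a metric through distance queries and through exact nearest neighbor queries in arbitrary subsets. To approximate $\Gd(Q,X)$ for $\Gamma=1$ within a factor below $3$, with probability $2/3$, it needs $\Omega(|Q||X|)$ queries.
\end{theorem}
\begin{proof}
Put distinct features of the same object at distance $2$, and features of different objects at distance $1$. The $\Gamma$-distance is $1$. Raising one cross distance to $3$ preserves the triangle inequality and makes the $\Gamma$-distance $3$. Let ties be broken by a fixed order. On the first instance, each query together with its answer names one pair. Raising a pair that was never named changes no answer. So with $T$ queries, a uniformly random raised pair changes the execution with probability at most $T/(|Q||X|)$. This probability must be at least $1/3$.\qed
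\end{proof}

\section{Evaluation Against Voting Indexes}
\GC{} adapts to the features that are present. A simpler alternative assigns every feature to a few buckets, and compares two objects by the inner product of their histograms. In this section we determine the worst-case cost of that alternative. The evaluation is analytical, and all distances are Euclidean.

\subsection{Evaluation Criteria}
\begin{definition}[Voting Index]
An $(R,c)$-voting index for a finite set $P$ of features consists of a finite set $\mathcal B$ of buckets and two maps $a,b:P\to[-1,1]^{\mathcal B}$. The number $\vote(q,x)=\langle a(q),b(x)\rangle$ must lie in $[0,1]$, equal $1$ if $\|q,x\|\le R$, and equal $0$ if $\|q,x\|>cR$. The costs $t_q$ and $t_u$ are the average numbers of nonzero entries of $a(q)$ and of $b(x)$.
\end{definition}

For any objects $Q,X\subseteq P$, such an index gives
\[
sim(Q,X,R)\le\frac{\big\langle\sum_{q\in Q}a(q),\sum_{x\in X}b(x)\big\rangle}{|Q||X|}\le sim(Q,X,cR).
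\]
On average, inserting a feature updates $t_u$ counters and a query feature reads $t_q$ counters. The index may depend on $P$ in any way. This is the group model of range searching with bounded coefficients~\cite{larsen}, with a relaxed radius. It includes every bucket scheme in which near pairs collide exactly once, far pairs never collide, and other pairs collide at most once.

\begin{theorem}\label{thm:vote}
There is an absolute constant $C$ such that the following holds for all $c\ge2$ and $n\ge2$, where $\Lambda=\dfrac{\ln n}{c\sqrt{\ln c}}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There are a set of at most $n$ features and a radius $R$ for which every $(R,c)$-voting index has $t_qt_u\ge e^{\Lambda/C}/C$.
\item For every $R>0$, every set of $n$ features has an $(R,c)$-voting index with entries in $\{0,1\}$, $t_q=1$ and $t_u\le Ce^{C\Lambda}\ln n$.
\end{enumerate}
\end{theorem}

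\subsection{The Hard Dataset}
The dataset is a product of finely subdivided edge skeletons of a cube. Set
\[
\kappa=100\lceil\ln c\rceil,\qquad \ell=\lceil2000c^2\rceil,\qquad h=\lfloor(\ln n)/\kappa\rfloor.
\]
Note that $100\le\kappa\le256\ln c$. If $h=0$, then $\Lambda\le256$ and one point proves part~(a). Assume $h\ge1$.

Let $\Omega=\{\pm1\}^\kappa\times\{1,\dots,\kappa\}\times\{0,\dots,\ell\}$. Define $\phi(v,i,s)\in\mathbb R^\kappa$ to have $i$-th coordinate $sv_i$, and $j$-th coordinate $\ell v_j$ for $j\ne i$. The features of $P$ are indexed by $\Omega^h$, and each is the concatenation of its $h$ images under $\phi$. Since $|\Omega|=2^\kappa\kappa(\ell+1)\le e^\kappa$, we have $|P|\le n$.

A \emph{step} on $\Omega$ tosses a fair coin. Heads increases $s$ by one, except that at $s=\ell$ it redraws $i$ uniformly (an \emph{index move}). Tails decreases $s$ by one, except that at $s=0$ it redraws $v_i$ uniformly (a \emph{sign move}). The transition matrix is symmetric, and a step moves $\phi$ by at most $1$. Let $(x_t)_{t\ge0}$ be the walk on $P$ that starts uniformly and whose $h$ factors take steps independently at Poisson rate $1$. Put
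\[
t_0=\frac{\kappa\ell^2}{9600c^2},\qquad t_1=4\kappa\ell^2,\qquad R^2=384\,t_0h=\frac{\kappa\ell^2h}{25c^2}.
\]

\begin{lemma}\label{lem:walk}
If $t\le t_0$, then $\Pr[\|x_0,x_t\|>R]\le e^{-h}$. If $t\ge t_1$, then $\Pr[\|x_0,x_t\|\le cR]\le e^{-\kappa h/100}$.
\end{lemma}
\begin{proof}
Let $\Delta\in\mathbb R^\kappa$ be the displacement of one factor at time $t$. The factors are independent. By Markov's inequality, it suffices to prove
\begin{equation}\label{eq:mgf}
\E e^{\|\Delta\|^2/(128t_0)}\le e^2\quad(t\le t_0),\qquad
\E e^{-\|\Delta\|^2/(4\ell^2)}\le e^{-\kappa/50}\quad(t\ge t_1).
\end{equation}

\emph{Short times.} We use the forward--backward martingale decomposition, as in~\cite{npss}. Condition on the number $N$ of steps, and let $\omega_0,\dots,\omega_N$ be the states. Let $\psi(\omega)$ be the expected change of $\phi$ in one step from $\omega$, so $\|\psi\|\le1$. Set
\[
\mathcal M=\Delta-\sum_{j=0}^{N-1}\psi(\omega_j),\qquad
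\mathcal M'=-\Delta-\sum_{j=1}^{N}\psi(\omega_j).
\]
The first is a sum of $N$ martingale differences of norm at most $2$. By reversibility, so is the second, in reversed time. Since $\mathcal M-\mathcal M'=2\Delta-\psi(\omega_0)+\psi(\omega_N)$, we have $\|\Delta\|^2\le\|\mathcal M\|^2+\|\mathcal M'\|^2+2$.

Pinelis's inequality~\cite[Theorem 3.5]{pinelis} states that a sum of $N$ Hilbert-space martingale differences of norm at most $2$ has norm at least $u$ with probability at most $2e^{-u^2/(8N)}$. For $N\le4t_0$ this gives $\E e^{\|\mathcal M\|^2/(64t_0)}\le1+\int_1^\infty2y^{-2}dy=3$, and likewise for $\mathcal M'$. By Cauchy--Schwarz, the conditional expectation of $e^{\|\Delta\|^2/(128t_0)}$ is at most $4$.

Moreover $\Pr[N>4t_0]\le e^{(e-1)t_0-4t_0}\le e^{-2t_0}$, and always $\|\Delta\|\le2\ell\sqrt\kappa\le t_0$. So the event $N>4t_0$ contributes at most $1$. The total is at most $5<e^2$.

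\emph{Long times.} The expected time for $s$ to go from $j$ to $j+1$ is $2(j+1)$, where an index move counts as reaching $\ell+1$. Hence the expected wait for an index move, from any state, is at most $(\ell+1)(\ell+2)\le2\ell^2$. By symmetry the same holds for a sign move.

Cut $[0,t_1]$ into $\kappa/2$ windows of length $8\ell^2$. Given the past, a window contains an index move followed by a sign move with probability at least $1/2$. This event depends only on the clock, the coins and the value of $s$. The index in force at the first such sign move was drawn inside the window, so it is uniform and independent of the past.

Let $I$ be the set of indices whose sign has been redrawn. Call a window \emph{good} if $|I|\ge\kappa/2$ at its start or if $I$ grows during it. Each window is good with conditional probability at least $1/4$. At time $t\ge t_1$, the size of $I$ is at least the number of good windows.

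Given $I$, the Hamming distance $H$ between the initial and final sign vectors is binomial with parameters $|I|$ and $1/2$. As $(1+e^{-1})/2<0.69$,
\[
\E e^{-H}\le\E\,0.69^{|I|}\le(1-0.31/4)^{\kappa/2}\le e^{-\kappa/25}.
\]
All but at most two coordinates have absolute value $\ell$ at both times, so $\|\Delta\|^2\ge4\ell^2(H-2)$. The second expectation in~\eqref{eq:mgf} is therefore at most $e^{2-\kappa/25}\le e^{-\kappa/50}$.\qed
\end{proof}

The expected vote along the walk is thus very flat near $1$, and later very flat near $0$. We show that a sparse index cannot have both properties. Passing from sparsity to Euclidean norms follows Larsen~\cite{larsen}. Studying an average as a function of one noise parameter follows Razborov~\cite{razborov} and O'Donnell, Wu and Zhou~\cite{owz}; here we let the time be complex.

\begin{lemma}\label{lem:complex}
Let $G$ be analytic for $\operatorname{Re}z>0$, with $|G|\le A$ for some $A\ge1$. If $|G|\le e^{-\alpha}\le1$ on $(0,r]$, then $|G(t)|\le Ae^{-2\alpha r/(\pi t)}$ for all $t>r$.
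\end{lemma}
\begin{proof}
The function $w\mapsto G(\sqrt{w^2+r^2})$ is analytic and bounded by $A$ for $\operatorname{Re}w>0$. On the boundary segment $(-ir,ir)$ its limits have modulus at most $e^{-\alpha}$. The two-constants theorem~\cite{ransford} bounds its modulus at $w$ by $A^{1-\omega}e^{-\alpha\omega}$, where $\omega$ is the harmonic measure of the segment at $w$. For $w=\sqrt{t^2-r^2}$ we have $\omega=\frac2\pi\arctan\frac rw=\frac2\pi\arcsin\frac rt\ge\frac{2r}{\pi t}$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:vote}(a)]
The generator $L$ of the walk is symmetric and negative semidefinite. So $e^{zL}$ has operator norm at most $1$ when $\operatorname{Re}z\ge0$. For a bucket $w$, let $a_w,b_w\in\mathbb R^P$ be the corresponding coordinates of $a$ and $b$. Define the entire function
\[
f(z)=\frac1{|P|}\sum_{w\in\mathcal B}a_w^{\top}e^{zL}b_w .
\]
For real $t\ge0$ we have $f(t)=\E\,\vote(x_0,x_t)\in[0,1]$. For $\operatorname{Re}z\ge0$, Cauchy--Schwarz gives
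\[
|f(z)|\le\big(\E_q\|a(q)\|^2\cdot\E_x\|b(x)\|^2\big)^{1/2}\le\sqrt{t_qt_u},
\]
where $q$ and $x$ are uniform in $P$. Since $f(0)=1$, we have $t_qt_u\ge1$. Thus $G=f(1-f)$ is bounded by $A=2t_qt_u$ on the right half-plane.

Put $\alpha=h$ and $\beta=\kappa h/100$; both are at least $1$. By Lemma~\ref{lem:walk}, $f\ge1-e^{-\alpha}$ on $(0,t_0]$ and $f\le e^{-\beta}$ on $[t_1,\infty)$. Hence $f(t)=1/2$ for some $t\in(t_0,t_1)$. Apply Lemma~\ref{lem:complex} to $G(z)$ at $t$, and to $G(1/z)$ at $1/t$. Multiplying the two bounds gives
\[
\frac1{16}\le A^2\exp\Big(-\frac2\pi\Big(\frac{\alpha t_0}t+\frac{\beta t}{t_1}\Big)\Big)
\le A^2\exp\Big(-\frac4\pi\sqrt{\frac{\alpha\beta t_0}{t_1}}\Big).
\]
Finally, $h\ge(\ln n)/(2\kappa)$ and $\sqrt\kappa\le16\sqrt{\ln c}$, so
\[
\sqrt{\frac{\alpha\beta t_0}{t_1}}\ge\frac{h\sqrt\kappa}{2000c}\ge\frac{\Lambda}{64000}.
\]
Therefore $t_qt_u\ge\frac18e^{\Lambda/(32000\pi)}$.\qed
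\end{proof}

\subsection{A Matching Index}
Scale so that $R=1$. In this subsection $P\subset\mathbb R^d$ has $n$ features, and $B(q,r)$ is the set of features of $P$ within $r$ of $q$.

\begin{lemma}\label{lem:pad}
There is a random partition of $P$ into cells of diameter at most $c$ such that, for every $q\in P$, the ball $B(q,1)$ lies in one cell with probability at least $\frac34e^{-O(\Lambda)}$.
\end{lemma}
\begin{proof}
Let $c_0$ be a large absolute constant. If $c<c_0$, take one uniformly random unit ball as a cell and make all other cells singletons. This succeeds with probability at least $1/n=e^{-O(\Lambda)}$. If $n\le c$, take the components of the graph that joins features within distance $1$. So assume $n>c\ge c_0$. The construction has three steps, none of which depends on $q$.

\emph{Step 1: few representatives per ball.} There are $J\ge(\ln c)/5\ge100$ powers of $3$ in $[c^{1/4},c^{1/2}]$. Choose $s$ uniformly among them. As in~\cite{ckr}, order $P$ at random, and let $\pi(y)$ be the first feature of $B(y,2s)$. Let $V=\pi(B(q,s))$. For $y\in B(q,s)$ we have $B(q,s)\subseteq B(y,2s)\subseteq B(q,3s)$. So each member of $V$ lies in $B(q,3s)$ and comes no later than every member of $B(q,s)$. Hence
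\[
\E\big[\,|V|\;\big|\;s\big]\le|B(q,3s)|/|B(q,s)|.
\]
By Jensen's inequality and telescoping over $s$, $\E\ln|V|\le(\ln n)/J$. Thus $|V|\le D:=n^{100/J}\le n$ with probability at least $0.99$.

\emph{Step 2: hashing the representatives.} Put $\theta=16\sqrt{\ln n}/c$, and let $\varphi_y$ be the density of the Gaussian $N(\theta y,I_d)$. We use correlated sampling~\cite{kt}. Take a Poisson process of unit intensity on triples $(u,\text{height},\text{time})\in\mathbb R^d\times(0,\infty)^2$. Hash $y$ to the earliest triple whose height is at most $\varphi_y(u)$. A finite set receives a single hash value with probability $\int\min_y\varphi_y\big/\int\max_y\varphi_y$. In particular, two features $y,y'$ more than $c/2$ apart collide with probability at most
\[
\int\sqrt{\varphi_y\varphi_{y'}}=e^{-\theta^2\|y,y'\|^2/8}\le n^{-8}.
\]

Now suppose $|V|\le D$, and put $\sigma=3\theta s$. For a standard Gaussian vector $g$, let $\xi_y=\theta\langle g,y-q\rangle$, which has variance at most $\sigma^2$ for $y\in V$. At the point $\theta q+g$, the ratio $\varphi_y/\varphi_q$ lies between $e^{\xi_y-\sigma^2/2}$ and $e^{\xi_y}$. Jensen's inequality and $\E\min_y\xi_y\ge-\sigma\sqrt{2\ln D}$ give
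\[
\int\min_{y\in V}\varphi_y\ge e^{-\sigma\sqrt{2\ln D}-\sigma^2/2}.
\]
With $p=1+\sqrt{2\ln D}/\sigma$, we also have
\[
\int\max_{y\in V}\varphi_y\le\Big(\sum_{y\in V}\E e^{p\xi_y}\Big)^{1/p}\le D^{1/p}e^{p\sigma^2/2}\le e^{\sigma\sqrt{2\ln D}+\sigma^2/2}.
\]
So $V$ receives a single value with probability at least $e^{-\gamma}$, where $\gamma=2\sigma\sqrt{2\ln D}+\sigma^2$. Since $\sigma\le48\sqrt{(\ln n)/c}$ and $c\ge c_0$, we have $\gamma\le\ln n$.

Take $T=\lceil5e^\gamma\rceil\le6n$ independent hash functions. Let $\Pi_t$ partition $P$ according to the $t$-th hash value of $\pi(y)$. Except with probability $6n^{-5}<0.01$, all cells of all $\Pi_t$ have diameter at most $c/2+4s\le c$. If this fails, output singletons. Since $e^{-5}<0.01$, with probability at least $0.97$ the diameter bound holds and some $\Pi_t$ has $B(q,s)$ inside one cell. Condition on such an outcome.

\emph{Step 3: choosing among the partitions.} This step adapts the conversion from covers to padded partitions of Conroy and Filtser~\cite{cf}. Let $\delta_t(y)$ be the minimum of $s$ and the distance from $y$ to the features outside its cell of $\Pi_t$. This function is $1$-Lipschitz: for two features in different cells, both values are at most their distance. Put $\mu=\ln(100T)/(s-1)$. Draw independent unit exponentials $\eta_1,\dots,\eta_T$, and let $t(y)$ minimize $\eta_te^{-\mu\delta_t(y)}$. Two features share a final cell if they choose the same $t$ and share a cell of $\Pi_t$.

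Write $w_t=e^{\mu\delta_t(q)}$. Let $\mathcal E_t$ be the event that $e^{2\mu}\eta_t/w_t<\eta_{t'}/w_{t'}$ for all $t'\ne t$. These events are disjoint, and $\Pr[\mathcal E_t]\ge e^{-2\mu}w_t/\sum_{t'}w_{t'}$. On $\mathcal E_t$, every feature of $B(q,1)$ chooses $t$. If also $\delta_t(q)>1$, then $B(q,1)$ lies in one final cell. Some $t$ has $\delta_t(q)=s$, so the indices with $\delta_t(q)\le1$ carry at most a fraction $Te^{\mu}/e^{\mu s}=0.01$ of the total weight. The conditional success probability is therefore at least $0.99e^{-2\mu}$. For every possible $s$,
\[
\mu\le\frac{2(7+\gamma)}s=\frac{14}s+12\theta\sqrt{2\ln D}+18\theta^2s
\le\frac{14}{c^{1/4}}+O\Big(\frac{\ln n}{c\sqrt{\ln c}}+\frac{\ln n}{c^{3/2}}\Big).
\]
This proves the lemma when $c_0$ is large.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:vote}(b)]
Let $p$ be the probability bound in Lemma~\ref{lem:pad}, and draw $\lceil2p^{-1}\ln n\rceil$ independent partitions. With probability at least $1-1/n$, each ball $B(q,1)$ lies in a cell of one of them. Fix such an outcome, and use all its cells as buckets. Let $b(x)$ indicate the cells that contain $x$. Let $a(q)$ indicate a single cell that contains $B(q,1)$. Then $\vote(q,x)$ is $1$ if $x$ lies in that cell and $0$ otherwise, and the cell has diameter at most $c$.\qed
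\end{proof}

\subsection{Discussion of the Results}
\noindent\textbf{Comparison with $\Gamma$Count:}
Take $Q=X=P$ on the hard dataset, whose dimension is at most $\ln n$. Forming the two histograms touches $|P|(t_q+t_u)\ge2|P|\sqrt{t_qt_u}$ entries, which is $|P|^{1+\Omega(1/(c\sqrt{\log c}))}$ for fixed $c$. This holds even if the index is supplied for free. \GC{} takes time $|P|^{1+1/(2c^2-1)+o(1)}$, including preprocessing. The gap is polynomial for every sufficiently large constant~$c$.

\smallskip\noindent\textbf{Effect of Duplicate Collisions:}
Euclidean LSH makes every near pair collide \emph{at least} once using $n^{O(1/c^2)}$ buckets per feature. By Theorem~\ref{thm:vote}, making it collide \emph{exactly} once loses nearly all of the advantage over the exponent $O(1/c)$ available in every metric~\cite{ap}. Only a factor $\Theta(\sqrt{\log c})$ remains. Part~(b) bounds the number of buckets per feature; we do not claim a near-linear construction time for it.

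\section{Conclusion}
For approximation factors above $3$, the $\Gamma$-distances from a query to all objects, with the exact value of $\Gamma$, cost only polylogarithmically many near neighbor queries per feature and radius. The reduction works in every metric, so faster search structures carry over directly to distance selection. Voting indexes have the larger optimal exponent $\Theta(1/(c\sqrt{\log c}))$ in Euclidean space.

Our algorithm reads the whole database: it reduces the work per database feature from $m$ to $m^\rho$, and is not sublinear in $n$. Theorem~\ref{thm:three} concerns general metrics. Whether Euclidean distance selection attains the exponent $1/(2c^2-1)$ for $1<c<3$ remains open.

\begin{thebibliography}{99}
\bibitem{aap} Ahle, T.D., Aum\"uller, M., Pagh, R.: Parameter-free locality sensitive hashing for spherical range reporting. SODA (2017)
\bibitem{acw} Alman, J., Chan, T.M., Williams, R.: Polynomial representations of threshold functions and algorithmic applications. FOCS (2016)
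\bibitem{ar} Andoni, A., Razenshteyn, I.: Optimal data-dependent hashing for approximate near neighbors. STOC (2015)
\bibitem{aryamount} Arya, S., Mount, D.M.: Approximate range searching. Comput. Geom. 17 (2000)
\bibitem{ap} Awerbuch, B., Peleg, D.: Sparse partitions. FOCS (1990)
\bibitem{ckr} Calinescu, G., Karloff, H., Rabani, Y.: Approximation algorithms for the 0-extension problem. SODA (2001)
\bibitem{chanzheng} Chan, T.M., Zheng, D.W.: Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. arXiv:2111.03744 (2021)
\bibitem{cohen} Cohen, E.: Size-estimation framework with applications to transitive closure and reachability. J. Comput. Syst. Sci. 55 (1997)
\bibitem{cf} Conroy, J., Filtser, A.: How to protect yourself from threatening skeletons: optimal padded decompositions for minor-free graphs. arXiv:2504.00278 (2025)
\bibitem{czumaj} Czumaj, A., Gao, G., Jiang, S.H.-C., Krauthgamer, R., Vesel\'y, P.: Fully-scalable MPC algorithms for clustering in high dimension. ICALP (2024)
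\bibitem{ehs} Eppstein, D., Har-Peled, S., Sidiropoulos, A.: Approximate greedy clustering and distance selection for graph metrics. arXiv:1507.01555 (2015)
\bibitem{filtser} Filtser, A.: Scattering and sparse partitions, and their applications. arXiv:2001.04447 (2020)
\bibitem{fj} Frederickson, G.N., Johnson, D.B.: Generalized selection and ranking: sorted matrices. SIAM J. Comput. 13 (1984)
\bibitem{c2lsh} Gan, J., Feng, J., Fang, Q., Ng, W.: Locality-sensitive hashing scheme based on dynamic collision counting. SIGMOD (2012)
\bibitem{netprune} Har-Peled, S., Raichel, B.: Net and prune: a linear time algorithm for Euclidean distance problems. J. ACM 62 (2015)
\bibitem{indyk} Indyk, P.: High-dimensional computational geometry. Ph.D. thesis, Stanford University (2000)
\bibitem{mmlsh} Jafari, O., Nagarkar, P., Monta\~no, J.: mmLSH: a practical and efficient technique for processing approximate nearest neighbor queries on multimedia data. arXiv:2003.06415 (2020)
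\bibitem{jegou} J\'egou, H., Douze, M., Schmid, C.: Improving bag-of-features for large scale image search. Int. J. Comput. Vis. 87 (2010)
\bibitem{kp} Kalavas, A., Psarros, I.: Space-efficient approximate spherical range counting in high dimensions. arXiv:2603.12106 (2026)
\bibitem{kt} Kleinberg, J., Tardos, \'E.: Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. J. ACM 49 (2002)
\bibitem{kpp} Krauthgamer, R., Petruschka, A., Petruschka, N.: Fast metric decompositions in high dimension. arXiv:2608.22488 (2026)
\bibitem{larsen} Larsen, K.G.: On range searching in the group model and combinatorial discrepancy. SIAM J. Comput. 43 (2014)
\bibitem{npss} Naor, A., Peres, Y., Schramm, O., Sheffield, S.: Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. Duke Math. J. 134 (2006)
\bibitem{owz} O'Donnell, R., Wu, Y., Zhou, Y.: Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). ACM Trans. Comput. Theory 6 (2014)
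\bibitem{pinelis} Pinelis, I.: Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22 (1994)
\bibitem{ransford} Ransford, T.: Potential Theory in the Complex Plane. Cambridge University Press (1995)
\bibitem{razborov} Razborov, A.A.: Quantum communication complexity of symmetric predicates. Izv. Math. 67 (2003)
\end{thebibliography}
\end{document}
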